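\documentclass[a4paper]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\avg}{avg}

\title{Exploring a Temporal Graph as Cheaply as Its Snapshots}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Mathematics of computing~Graph theory}
\keywords{Graph Exploration, Temporal Graph, Hamiltonian Path}

\begin{document}
\maketitle

\begin{abstract}
A temporal graph of lifetime $L$ is a sequence of $L$ graphs, its snapshots, on the same $n$ vertices. An agent knows the sequence and crosses at most one edge per time step. Suppose that each snapshot, taken as a static graph, can be explored from the starting vertex with $m$ edges. We ask how many edges beyond $m$ are needed to explore the temporal graph.
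We prove that the worst-case answer is $n/\log L$, up to a factor polylogarithmic in $n$, in the whole range $n^8\le L\le 2^{n-4}$. In particular, a quasi-polynomial lifetime guarantees an exploration with $(1+o(1))m$ edges, and no polynomial lifetime does.
We also prove that the lifetime which guarantees an exploration with $m$ edges lies between $2^{n-4}$ and $n^22^{n-1}$.
The upper bounds hold for arbitrary connected snapshots, and the lower bounds hold when every snapshot is a Hamiltonian path.
\end{abstract}

\section{Introduction}

When the links of a network come and go, a route that is efficient at one moment may disappear before it has been completed. Such a network is modelled by a \emph{temporal graph} $\G=(G_1,\dots,G_L)$, a sequence of \emph{snapshots} on a common set of $n$ vertices. An agent moves along a \emph{journey}, which uses at most one edge of each snapshot, in chronological order. A journey can be judged by its arrival time, its duration or its number of edges~\cite{BFJ}. In this paper all snapshots are connected.

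The problem of finding a journey through all vertices, called an \emph{exploration}, goes back to Michail and Spirakis~\cite{MS}. Most of the literature concerns the arrival time, which is $\Theta(n^2)$ in the worst case~\cite{EHK}. Degree restrictions have recently been studied by Bastide et al.~\cite{BGMRS}, Carnevale~\cite{Car} and Meintrup~\cite{Mei}. The last of these papers shows that $O(n\log^3n)$ time steps, hence also $O(n\log^3 n)$ edges, suffice when every snapshot has a spanning tree of bounded degree.

Balev, Sanlaville and Toullalan~\cite{BST} introduced the Shortest Temporal Exploration Problem (STEXP), in which the number of edges is minimized and waiting is free. Their bounds are recalled in Table~\ref{tab}. Their basic tool says that patience makes a temporal graph as good as its snapshots for travel between two vertices: if $kn$ snapshots join $u$ to $v$ with at most $k$ edges, then so does some journey. Ilcinkas, Morawietz and Toullalan~\cite{IMT} refined this, and gave a bound on the length of the journey that converges to the average length of the paths.

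We ask whether the same principle holds for the exploration itself.
\begin{quote}
\emph{If every snapshot can be explored with $m$ edges, how close to $m$ can a temporal exploration get within lifetime $L$?}
\end{quote}
We have not found this question in the literature. We call the number of additional edges the \emph{overhead}, and write $\Delta(n,L)$ for its worst-case value. By the pigeonhole principle the overhead vanishes at some lifetime $2^{O(n\log n)}$, since one optimal walk then occurs in $m$ snapshots. The results above say little about what happens earlier. One always has $m<2n$, whereas they give $O(n^{1.5})$ edges in general, and $O(n\log^3n)$ edges even for Hamiltonian snapshots.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Snapshots} & \textbf{Lifetime} & \textbf{Edges that suffice} & \textbf{Reference}\\ \hline
Connected & $O(n^{3.5})$ & $O(n^{1.5})$ & \cite{BST}\\ \hline
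Diameter at most $k$ & $kn^2$ & $kn$ & \cite{BST}\\ \hline
Subgraphs of a cycle & $2n-2$ & $\lfloor\frac32(n-1)\rfloor$ & \cite{BST}\\ \hline
Bounded degree & $O(n\log^3n)$ & $O(n\log^3n)$ & \cite{Mei}\\ \hline
Connected & $L\ge n^8$ & $m+O(n\log^{11}n/\log L)$ & Theorem~\ref{thm:upper}\\ \hline
Connected & $n^22^{n-1}$ & $m$ & Theorem~\ref{thm:zero}\\ \hline\hline
\textbf{Snapshots} & \textbf{Lifetime} & \textbf{Edges that may be needed} & \textbf{Reference}\\ \hline
Hamiltonian paths & $L\le 2^{n-4}$ & $m+\Omega(n/\log L)$ & Corollary~\ref{cor:lower}\\ \hline
\end{tabular}
\caption{Bounds for the STEXP. Here $m$ is the number of edges needed to explore the most expensive snapshot.}
\label{tab}
\end{table}

\medskip
\noindent\textbf{Our contributions}
\medskip

We determine the overhead up to a polylogarithmic factor:
\[
\frac{n}{512\log L}\;\le\;\Delta(n,L)\;\le\;O\!\left(\frac{n\log^{11}n}{\log L}\right)
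\qquad\text{for } n^8\le L\le 2^{n-4}.
\]
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:general} contains the upper bound, which is our main result. It implies that, for $0<\varepsilon\le1$, a lifetime $2^{O(\log^{11}n/\varepsilon)}$ guarantees an exploration with $(1+\varepsilon)m$ edges. Such a lifetime is far too short to force any walk to be repeated. The same section shows that the overhead is zero from lifetime $n^22^{n-1}$ on.

Section~\ref{sec:paths} contains the lower bounds. In particular, we arrange $2^{n-4}$ Hamiltonian paths that start at the same vertex so that no Hamiltonian journey starts there. The overhead therefore vanishes at lifetime $2^{n+O(\log n)}$, and the base $2$ is exact. Section~\ref{sec:underlying} extends the value $\lfloor\frac32(n-1)\rfloor$, found in~\cite{BST} for the cycle, to every underlying graph when the lifetime is long.

\section{Preliminaries}
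\label{sec:prelim}

All graphs are undirected. They have the same vertex set $V$ of size $n\ge2$, with a fixed starting vertex $s$. We write $d_G$ for the distance in $G$, with $d_G(v,\emptyset)=\infty$. The \emph{$G$-diameter} of a set of vertices is the largest value of $d_G$ on it. The symbol $\log$ denotes the logarithm in base $2$, and $\avg$ the arithmetic mean.

\begin{definition}[Temporal graph and journey]
A temporal graph of lifetime $L$ is a sequence $\G=(G_1,\dots,G_L)$ of connected graphs on $V$. A journey of length $k$ is a sequence of vertices $v_0,\dots,v_k$ together with time steps $t_1<\dots<t_k$ such that $v_{i-1}v_i$ is an edge of $G_{t_i}$.
\end{definition}

\begin{definition}[Tour and exploration]
A tour of a static graph $G$ is a walk that starts at $s$ and visits every vertex; it may end anywhere. An exploration of $\G$ is a journey with the same properties. Their minimum lengths are $\opt(G)$ and $\opt(\G)$, with $\opt(\G)=\infty$ if there is no exploration.
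\end{definition}

\begin{definition}[Overhead]
Let $m(\G)=\max_t\opt(G_t)$. The overhead of $\G$ is $\opt(\G)-m(\G)$. Its maximum over all temporal graphs with $n$ vertices and lifetime $L$ is $\Delta(n,L)$.
\end{definition}

Depth-first search gives $n-1\le m(\G)\le 2n-3$. Constant sequences show that $\Delta(n,L)\ge0$. The agent may ignore snapshots, so $\Delta(n,L)$ is non-increasing in $L$.

We use two lemmas of~\cite{BST}. The first is stated there with $kn$ snapshots, for $u\ne v$ and $1\le k<n$. The form below follows because all distances are less than $n$.

\begin{lemma}[Short journeys {\cite[Lemma 7]{BST}}]
\label{lem:short}
If $d_{G_t}(u,v)\le k$ for at least $n^2$ time steps $t$, then some journey from $u$ to $v$ of length at most $k$ uses only these time steps.
\end{lemma}

\begin{lemma}[Packing {\cite[Lemma 8]{BST}}]
\label{lem:pack}
In a connected graph, a set of vertices with pairwise distances greater than $r$, where $1\le r<n$, has at most $2n/r$ elements.
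\end{lemma}

\section{The overhead in the general case}
\label{sec:general}

Up to Corollary~\ref{cor:avg}, and in the appendix, $n$ is larger than a suitable absolute constant. All implied constants are absolute. We put
\[
\lambda=\lceil\log n\rceil,\qquad \Lambda=11\lambda,\qquad r_k=\Lambda^{k-1}\ \ (k\ge0),\qquad B=n^8,
\]
and let $K\le\lambda$ be the least integer with $r_{K+1}\ge n$.

The proof has three steps. We first find a time scale at which the graph changes little from one interval to the next. The agent then follows the tour of one snapshot and skips the parts that are unavailable. Finally, it collects the skipped vertices by detours. The last step is the delicate one, because a single skipped vertex may be at distance $\Omega(n)$ from the agent, so that the detours must be shared. The lemmas of this section are proved in Appendix~\ref{app}.

We begin by measuring in how many places a subgraph stretches distances at a given scale.

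\begin{definition}[Fault set]
Let $G\subseteq H$ be connected graphs on $V$ and let $1\le k<K$. A set $X\subseteq V$ is a $k$-fault set of $(G,H)$ if all vertices $u,v$ with $d_G(u,X)>r_k$ and $d_G(v,X)>r_k$ satisfy
\[
d_H(u,v)\le 2r_{k+1}\ \Longrightarrow\ d_G(u,v)\le r_{k+2}.
\]
The minimum size of a $k$-fault set is denoted by $f_k(G,H)$.
\end{definition}

Along an increasing chain of graphs the total number of faults is bounded, however long the chain is.

\begin{lemma}
\label{lem:chain}
If $F_0\subseteq F_1\subseteq\dots\subseteq F_h$ are connected graphs on $V$ and $1\le k<K$, then
$\sum_{a=1}^h f_k(F_{a-1},F_a)\le 8\lambda n/r_k$.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{app:chain}. \end{proof}

\begin{definition}[Distortion]
Let $G\subseteq H$ be connected graphs on $V$ and let $W=(w_0,\dots,w_m)$ be a tour of $H$. The indices $0,\dots,m$ are called positions. A pair of positions $i<j$ is broken in $G$ if $d_G(w_i,w_j)>j-i$. Its weight is $\omega_{ij}=1/(j-i)$ if $i\ge1$, and $\omega_{0j}=n/j$. The distortion is
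\[
\dis(W,G,H)=\sum_{(i,j)\text{ broken in }G}\omega_{ij}\;+\;\sum_{k=1}^{K-1}r_k\,f_k(G,H).
\]
\end{definition}

The next lemma finds the time scale. It is the only place where a long lifetime is used.

\begin{lemma}
\label{lem:regular}
Let $\G$ have lifetime at least $B^h$, where $h\ge1$ is an integer, and let $m=m(\G)$. There are $B$ consecutive time intervals with the following property. If $H_b$ is the union of the snapshots of the $b$-th interval and $H=H_1\cup\dots\cup H_B$, then $H$ has a tour $W$ of length $m$ with
\[
\avg_{1\le b\le B}\dis(W,H_b,H)=O(n\lambda^2/h).
\]
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{app:regular}. \end{proof}

The detours require two tools, both adapted from earlier work. For $U\subseteq V$, let $\st_G(U)$ be the least number of edges of a connected subgraph of $G$ that contains $U$. The first tool is obtained by running Meintrup's Markov chain~\cite{Mei} on $U$ and counting edges in place of time steps.

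\begin{lemma}
\label{lem:steiner}
Let $a\in U\subseteq V$. If $\st_{G_t}(U)\le\kappa$ for at least $n^6/2$ time steps $t$, then some journey from $a$ to $a$ of length $O(\lambda^3\kappa)$ visits $U$ and uses only these time steps.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{app:steiner}. \end{proof}

The second tool is a hierarchy of sparse partitions, built by the classical ball-growing method~\cite{AP,LS,JLNRS}.

\begin{lemma}
\label{lem:partition}
For every connected graph $H$ on $V$ there are partitions $\mathcal P_0,\dots,\mathcal P_K$ of $V$, each refining the next, where $\mathcal P_0$ consists of the singletons and $\mathcal P_K=\{V\}$, such that for $1\le k\le K$:
\begin{enumerate}
\item every part of $\mathcal P_k$ has $H$-diameter at most $r_{k+1}$;
\item every set of $H$-diameter at most $4r_k$ meets at most $\lambda+1$ parts of $\mathcal P_k$.
\end{enumerate}
\end{lemma}
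\begin{proof} Deferred to Appendix~\ref{app:partition}. \end{proof}

We now construct the exploration. In the next two lemmas, $H_1,\dots,H_B$ are connected spanning subgraphs of a graph $H$, the walk $W=(w_0,\dots,w_m)$ is a tour of $H$ with $m<2n$, and
\[
\delta=\avg_{1\le b\le B}\dis(W,H_b,H).
\]
The agent moves in the temporal graph $\mathcal H=(H_1,\dots,H_B)$. It first waits for $\theta$ time steps, where $\theta$ is uniform in $\{0,\dots,\lceil B/2\rceil-1\}$. The time that follows is divided into \emph{slots} $T(i,k)$, for $0\le i\le m$ and $0\le k\le K$. Each slot has $n^6$ time steps, and the slots come in the lexicographic order of $(i,k)$. They fit in the lifetime because $2n(\lambda+1)n^6\le B/2$.

A given time step of a given slot takes each value with probability at most $2/B$. Hence, for fixed $(i,k)$ and every function $\psi\ge0$ that does not depend on $\theta$,
\begin{equation}
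\label{eq:shift}
\E\Big[\avg_{b\in T(i,k)}\psi(b)\Big]\le 2\avg_{1\le b\le B}\psi(b).
\end{equation}
The slots $T(i,0)$ serve to advance along $W$.

\begin{lemma}
\label{lem:main}
For every $\theta$ one can choose positions $0=i_0<i_1<\dots<i_z\le m$ such that, for $1\le a\le z$, the slot $T(i_a,0)$ contains a journey from $w_{i_{a-1}}$ to $w_{i_a}$ of length at most $i_a-i_{a-1}$, and such that the number $g=m-z$ of skipped positions satisfies $\E[g]\le16\delta$.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{app:main}. \end{proof}

The concatenation of these journeys is the \emph{main journey}. It starts at $s$, has length at most $m$, and leaves the slots $T(i,k)$ with $k\ge1$ free.

\begin{lemma}
\label{lem:detour}
For some $\theta$, the main journey can be completed to an exploration of $\mathcal H$ by inserting closed journeys of total length $O(\lambda^8\delta)$ in the free slots.
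\end{lemma}
\begin{proof} Deferred to Appendix~\ref{app:detour}. \end{proof}

\begin{theorem}
\label{thm:upper}
Every temporal graph $\G$ of lifetime $L\ge n^8$ has an exploration of length at most
\[
m(\G)+O\!\left(\frac{n\log^{11}n}{\log L}\right).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:regular} with $h=\lfloor\log L/\log B\rfloor\ge\log L/(16\lambda)$. It gives $H_1,\dots,H_B$ and $W$ with $\delta=O(n\lambda^3/\log L)$. By Lemmas~\ref{lem:main} and~\ref{lem:detour}, $\mathcal H$ has an exploration of length at most $m(\G)+O(n\lambda^{11}/\log L)$. This exploration uses at most one edge of each $H_b$, and that edge lies in a snapshot of the $b$-th interval. It therefore yields an exploration of $\G$ of the same length.
\end{proof}

As for journeys between two vertices~\cite{IMT}, the maximum over the snapshots can be replaced by the average.

\begin{corollary}
\label{cor:avg}
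If $L\ge n^9$ and $\bar m=\avg_t\opt(G_t)$, then $\opt(\G)\le\lceil\bar m\rceil+O(n\log^{11}n/\log L)$.
\end{corollary}
\begin{proof}
The numbers $\opt(G_t)-(n-1)$ are non-negative and have mean $\mu\le n-2$. By Markov's inequality, a fraction at least $1/(\mu+1)\ge1/n$ of them are less than $\mu+1$. So at least $L/n$ snapshots satisfy $\opt(G_t)\le\lceil\bar m\rceil$. Apply Theorem~\ref{thm:upper} to these snapshots.
\end{proof}

To remove the overhead altogether, we apply the usual reachability argument to the states of the dynamic program of Bellman, Held and Karp~\cite{Bel,HK}.

\begin{theorem}
\label{thm:zero}
Let $m=m(\G)$. If $L\ge(m-n+2)\,n\,2^{n-1}$, then $\opt(\G)\le m$. In particular, $\Delta(n,L)=0$ for $L\ge n^22^{n-1}$.
\end{theorem}
\begin{proof}
The \emph{state} of a walk from $s$ is the triple $(A,v,i)$ formed by its set of vertices, its last vertex and its length. The number $i-|A|+1$ counts the steps that lead to a vertex already visited. For a prefix of a tour of length at most $m$, it lies between $0$ and $m-n+1$. Such prefixes therefore have at most $(m-n+2)n2^{n-1}$ different states.

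A state is \emph{reached} at time $t$ if it is the state of a journey from $s$ within the first $t$ time steps. The state $(\{s\},s,0)$ is reached at time $0$. Suppose that the first $t-1$ time steps contain no exploration of length at most $m$, and consider the prefixes of an optimal tour of $G_t$. At time $t-1$, the state of the first is reached and the state of the last is not. So some reached state is followed by an unreached one, and an edge of $G_t$ makes the latter reached at time $t$. This can happen fewer than $(m-n+2)n2^{n-1}$ times.
\end{proof}

\section{The overhead for restricted classes of temporal graphs}

One might hope for much better bounds when the snapshots are simple. We show that Theorems~\ref{thm:upper} and~\ref{thm:zero} are nearly tight for paths. We then consider a prescribed underlying graph, that is, a fixed graph containing all snapshots.

\subsection{The case of Hamiltonian paths as snapshots}
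\label{sec:paths}

In this subsection every snapshot is a Hamiltonian path with $s$ as an endpoint, so $m(\G)=n-1$. In both constructions time is a counter. The agent meets its digits from the most significant to the least significant, and then again in reverse order. An efficient exploration must see the same digits both times, which leaves it no time to move.

\subsubsection{The lower bound for a given overhead}

We use two rails joined by switches. A graph of similar shape, with a different schedule, gives the $\Omega(n\log n)$ bound on the arrival time in~\cite{EHK}.

\begin{theorem}
\label{thm:lower}
For all integers $n$ and $D$ with $1\le D\le n/128$, there is a temporal graph of lifetime at least $(4D)^{n/(512D)}$ whose snapshots are Hamiltonian paths starting at $s$, and whose explorations all have length at least $n-1+D$. The union of its snapshots is planar and has maximum degree $4$.
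\end{theorem}
\begin{proof}
Let $q$ be the power of two with $4D\le q^2<16D$. Put
\[
h=\lfloor n/(8q^2)\rfloor,\qquad J=2hq^2,\qquad \ell=n-3J-3.
\]
Then $h\ge1$, $h\ge n/(256D)$ and $\ell\ge2q^2-3\ge D$.

\emph{The graph.} The vertices are $u_0=s,u_1,\dots,u_J$, then $v_0,\dots,v_J$, then $x_1,\dots,x_J$, a vertex $z$, and a \emph{tail} $y_1,\dots,y_\ell$. The paths $u_Jzv_J$ and $v_0y_1\cdots y_\ell$ are always present. For $1\le j\le J$, \emph{switch} $j$ is in one of two states:
\begin{itemize}
\item in state $0$ it has the edges $u_{j-1}x_j$, $x_ju_j$ and $v_{j-1}v_j$;
\item in state $1$ it has the edges $v_{j-1}x_j$, $x_jv_j$ and $u_{j-1}u_j$.
\end{itemize}
Every choice of states gives a Hamiltonian path from $s$ to $y_\ell$. The union of these paths is planar and has maximum degree $4$.

Divide the switches, in order, into $h$ \emph{layers}, and each layer into $2q$ \emph{groups} of $q$ consecutive switches. Let $c(1),\dots,c(q)\in\{0,1\}^q$ be the words of the Hadamard code, any two of which differ in $q/2$ coordinates. The time steps are the words $a_1\cdots a_h\in\{1,\dots,q\}^h$ in lexicographic order. At time $a_1\cdots a_h$, the states in each group of layer $i$ form the word $c(a_i)$. The lifetime is $q^h\ge(4D)^{n/(512D)}$.

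\emph{Clean switches.} Suppose that some exploration has length less than $n-1+D$. Then fewer than $D$ vertices are visited more than once. The exploration ends in the tail, since otherwise $v_0,y_1,\dots,y_{\ell-1}$ are all visited twice. Call a switch \emph{clean} if each of its five vertices is visited exactly once. A vertex belongs to at most two switches, so
\begin{equation}
\label{eq:clean}
\text{fewer than $q^2/2$ switches are not clean.}
\end{equation}

Fix a visit to $z$ and a clean switch $j$. Before this visit, the agent passes through $\{u_{j-1},v_{j-1}\}$ and then through $\{u_j,v_j\}$. After it, the agent passes through the two pairs in the opposite order. These are its only four visits to the two pairs. Thus it makes two vertex-disjoint crossings of the switch, one outward and one back, and each is a single edge or a path through $x_j$.

The visit to $x_j$ is immediately preceded and followed by two of the four visits. They are not the second and the third, because $z$ is visited between those. So exactly one crossing uses $x_j$. The other is the edge $u_{j-1}u_j$ or $v_{j-1}v_j$. By disjointness, the three edges used belong to the same state.

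Let $t_j$ be the time step at which the outward crossing begins, and $t'_j$ the one at which the return crossing ends. We have shown that switch $j$ has the same state at $t_j$ and at $t'_j$. Moreover $t_j<t'_j$, and clean switches $j<k$ satisfy $t_j<t_k<t'_k<t'_j$.

\emph{The critical layer.} Let $i$ be the least index such that, for every clean switch $j$ of layer $i$, the words $t_j$ and $t'_j$ differ within their first $i$ letters. It exists because $h$ has this property. If $i>1$, the two times of some clean switch of layer $i-1$ have a common prefix of length $i-1$, and all times between them have this prefix too. So in every case all the times $t_j,t'_j$ of the clean switches of layer $i$ agree in their first $i-1$ letters.

Their $i$-th letters $\alpha_j,\alpha'_j$ therefore satisfy $\alpha_j<\alpha'_j$, with $\alpha_j$ non-decreasing and $\alpha'_j$ non-increasing in $j$. Hence the pair $(\alpha_j,\alpha'_j)$ changes fewer than $q$ times along the layer. In at least $q$ of the $2q$ groups, all clean switches (if there are any) have the same pair $(\alpha,\alpha')$. They lie at coordinates where $c(\alpha)$ and $c(\alpha')$ agree, so at least $q/2$ switches of such a group are not clean. This contradicts~\eqref{eq:clean}.
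\end{proof}

\subsubsection{The lower bound for overhead zero}

The previous construction spends several vertices on each digit of the counter. To match Theorem~\ref{thm:zero} we can spend only one. We do so by listing the pyramidal tours of the travelling salesman literature~\cite{GLS} in a suitable order.

\begin{theorem}
\label{thm:ham}
For every $n\ge4$ there is a temporal graph of lifetime $2^{n-4}$ whose snapshots are Hamiltonian paths starting at $s$, and which has no exploration of length $n-1$.
\end{theorem}
\begin{proof}
Let $N=n-4$ and $V=\{1,\dots,N\}\cup\{s,z,y,y'\}$. The time steps are the words $\sigma\in\{0,1\}^N$ in lexicographic order. The snapshot at time $\sigma$ is the path
\[
s,\quad \{i:\sigma_i=0\}\text{ in increasing order},\quad z,\quad \{i:\sigma_i=1\}\text{ in decreasing order},\quad y,\quad y'.
\]
For a binary word $\tau$, let $u(\tau)$ be the index of its last $0$, or $s$ if it has none. Let $v(\tau)$ be the index of its last $1$, or $y$ if it has none. Put $R_i=\{i+1,\dots,N\}\cup\{z\}$.

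Suppose that an exploration visits each vertex once. We claim that for $0\le i\le N$ there are a word $\tau$ of length $i$ and a segment $Q_i$ of the exploration such that $Q_i$ goes from $u(\tau)$ to $v(\tau)$, has $R_i$ as its set of interior vertices, and uses only time steps with prefix $\tau$.

The only neighbour of $y'$ is $y$, so the exploration ends with $y,y'$. This gives $Q_0$. Suppose that $Q_i$ and $\tau$ are given, with $i<N$. At times with prefix $\tau0$, the only neighbour of $u(\tau)$ in $R_i$ is $i+1$. At times with prefix $\tau1$, the only neighbour of $v(\tau)$ in $R_i$ is $i+1$. There are three cases.
\begin{itemize}
\item All times of $Q_i$ have prefix $\tau0$. Its first edge leads to $i+1=u(\tau0)$, and deleting this edge gives $Q_{i+1}$.
\item All times of $Q_i$ have prefix $\tau1$. Its last edge leaves $i+1=v(\tau1)$, and deleting this edge gives $Q_{i+1}$.
\item The first time of $Q_i$ has prefix $\tau0$ and the last has prefix $\tau1$. Then $i+1$ is both its first and its last interior vertex. This is impossible because $|R_i|\ge2$.
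\end{itemize}
This proves the claim. But $Q_N$ has two edges and uses a single time step, a contradiction.
\end{proof}

Together with Theorem~\ref{thm:zero}, this places the lifetime that forces a Hamiltonian journey from $s$ between $2^{n-4}$ and $n2^{n-1}$.

\begin{corollary}
\label{cor:lower}
If $2\le L\le2^{n-4}$, then $\Delta(n,L)\ge n/(512\log L)$. Moreover, for every fixed integer $c\ge1$ and all large $n$, we have $\Delta(n,n^c)\ge\lfloor n/(1024c)\rfloor$.
\end{corollary}
\begin{proof}
Let $D=\lfloor n/(256\log L)\rfloor$. If $D=0$, Theorem~\ref{thm:ham} gives $\Delta(n,L)\ge1$, which is enough. Otherwise $(4D)^{n/(512D)}\ge2^{n/(256D)}\ge L$, and Theorem~\ref{thm:lower} gives $\Delta(n,L)\ge D\ge n/(512\log L)$. For the second statement take $D=\lfloor n/(1024c)\rfloor$, so that $(4D)^{n/(512D)}\ge(4D)^{2c}\ge n^c$ for large $n$.
\end{proof}

\subsection{The case of a prescribed underlying graph}
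\label{sec:underlying}

Let $\ecc_G(s)=\max_v d_G(s,v)$.

\begin{corollary}
Let $G$ be a connected graph. Among the temporal graphs of lifetime $L\ge n^8$ whose snapshots are subgraphs of $G$, the largest value of $\opt(\G)$ is
\[
2(n-1)-\ecc_G(s)+O(n\log^{11}n/\log L).
\]
The error term is non-negative, and it is zero if $L\ge n^22^{n-1}$.
\end{corollary}
\begin{proof}
A tree $T$ satisfies $\opt(T)=2(n-1)-\ecc_T(s)$. Every spanning tree of $G$ has $\ecc_T(s)\ge\ecc_G(s)$, so $m(\G)\le2(n-1)-\ecc_G(s)$. Theorems~\ref{thm:upper} and~\ref{thm:zero} give the upper bounds. For the lower bound, let every snapshot be the same breadth-first search tree rooted at $s$.
\end{proof}

For the cycle the main term is $\lfloor\frac32(n-1)\rfloor$, and in that case it is already attained at lifetime $2n-2$~\cite{BST}.

\section{Conclusion}

A polynomial lifetime lets an agent travel between two vertices as cheaply as in the snapshots. For exploration, the same guarantee needs lifetime $2^{n+O(\log n)}$. Below this threshold the overhead decreases as $n/\log L$, up to a polylogarithmic factor, so it is already $o(n)$ at a quasi-polynomial lifetime.

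We have not optimized the exponent $11$, and it remains to find the right polylogarithmic factor. Our upper bound starts at $L=n^8$, so it does not address the conjecture of~\cite{BST} on quadratic lifetimes. Finally, we ask whether the factor $n$ between our two bounds for Hamiltonian journeys can be removed: do $O(2^n)$ Hamiltonian paths starting at $s$ always contain a Hamiltonian journey from $s$?

\begin{thebibliography}{99}
\bibitem{AP} B. Awerbuch and D. Peleg. Sparse partitions. In \emph{FOCS}, 1990.
\bibitem{APP} M. Axenovich, Y. Person and S. Puzynina. A regularity lemma and twins in words. \emph{Journal of Combinatorial Theory, Series A}, 120, 2013.
\bibitem{BST} S. Balev, \'E. Sanlaville and A. Toullalan. The shortest temporal exploration problem. arXiv:2504.06652, 2025. Brief announcement in \emph{SAND}, 2025.
\bibitem{BGMRS} P. Bastide, C. Groenland, L. Michel, C. Rambaud and P. Smolarova. Improved exploration of temporal graphs. arXiv:2511.22604, 2025.
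\bibitem{Bel} R. Bellman. Dynamic programming treatment of the travelling salesman problem. \emph{Journal of the ACM}, 9, 1962.
\bibitem{BFJ} B. Bui-Xuan, A. Ferreira and A. Jarry. Computing shortest, fastest, and foremost journeys in dynamic networks. \emph{International Journal of Foundations of Computer Science}, 14:267--285, 2003.
\bibitem{Car} D. Carnevale. Hiding a vertex from the temporal explorer: a lower bound for degree-bounded temporal graphs. arXiv:2610.06228, 2026.
\bibitem{EGS} P. Erd\H{o}s, R. L. Graham and E. Szemer\'edi. On sparse graphs with dense long paths. \emph{Computers and Mathematics with Applications}, 1, 1975.
\bibitem{EHK} T. Erlebach, M. Hoffmann and F. Kammer. On temporal graph exploration. \emph{Journal of Computer and System Sciences}, 119:1--18, 2021.
\bibitem{FG} S. Forster and G. Goranci. Dynamic low-stretch trees via dynamic low-diameter decompositions. In \emph{STOC}, 2019.
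\bibitem{GLS} P. C. Gilmore, E. L. Lawler and D. B. Shmoys. Well-solved special cases. In \emph{The Traveling Salesman Problem}. Wiley, 1985.
\bibitem{HK} M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. \emph{Journal of the SIAM}, 10, 1962.
\bibitem{IMT} D. Ilcinkas, N. Morawietz and A. Toullalan. On sufficient conditions for short journeys in temporal graphs. In \emph{SAND}, LIPIcs 373, article 16, 2026.
\bibitem{JLNRS} L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In \emph{STOC}, 2005.
\bibitem{LS} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13, 1993.
\bibitem{Mei} J. Meintrup. Nearly tight bounds for temporal exploration. arXiv:2612.34952, 2026.
\bibitem{MS} O. Michail and P. G. Spirakis. Traveling salesman problems in temporal graphs. \emph{Theoretical Computer Science}, 634:1--23, 2016.
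\bibitem{MPX} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.
\bibitem{Tao} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 1, 2006.
\end{thebibliography}

\appendix

\section{Proofs of the lemmas}
\label{app}

\subsection{Lemma \ref{lem:chain}}
\label{app:chain}

The potential used here is a smoothed ball volume. It is in the spirit of clustering by exponential shifts~\cite{MPX} and of its analysis under monotone updates~\cite{FG}.

\begin{proof}
Let $R=3r_{k+1}$ and
\[
Z_a(x)=\sum_{y\in V}2^{-d_{F_a}(x,y)/R}.
\]
Then $1\le Z_0(x)\le\dots\le Z_h(x)\le n$. Call $x$ \emph{unstable at step $a$} if $Z_a(x)>\frac54Z_{a-1}(x)$, and \emph{stable} otherwise. A vertex is unstable at no more than $\log n/\log\frac54\le4\lambda$ steps.

We claim that if $x,x'$ are stable at step $a$ and $d_{F_a}(x,x')\le R$, then $d_{F_{a-1}}(x,x')\le2(\lambda+3)R$. Suppose not. By symmetry assume $Z_{a-1}(x)\le Z_{a-1}(x')$, and let $Y$ be the ball of radius $(\lambda+3)R$ around $x'$ in $F_{a-1}$. The vertices of $Y$ contribute at most $n2^{-\lambda-3}\le\frac18$ to $Z_{a-1}(x)$. The vertices outside $Y$ contribute at most $\frac18$ to $Z_{a-1}(x')$. Use $d_{F_a}(x,y)\le d_{F_{a-1}}(x,y)$ for $y\notin Y$, and $d_{F_a}(x,y)\le R+d_{F_{a-1}}(x',y)$ for $y\in Y$. This gives
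\[
Z_a(x)\ge\Big(Z_{a-1}(x)-\frac18\Big)+\frac12\Big(Z_{a-1}(x')-\frac18\Big)\ge\frac32Z_{a-1}(x)-\frac3{16}>\frac54Z_{a-1}(x),
\]
which contradicts the stability of $x$.

Let $N$ be a maximal set of vertices with pairwise $F_0$-distances greater than $r_k$. Lemma~\ref{lem:pack} gives $|N|\le2n/r_k$. By maximality, every vertex is within distance $r_k$ of $N$ in $F_0$, and hence in every $F_a$. Let $X_a$ be the set of vertices of $N$ that are unstable at step $a$. Then $\sum_a|X_a|\le8\lambda n/r_k$.

It remains to check that $X_a$ is a $k$-fault set of $(F_{a-1},F_a)$. Let $u,v$ be at $F_{a-1}$-distance greater than $r_k$ from $X_a$, with $d_{F_a}(u,v)\le2r_{k+1}$. Choose $x,x'\in N$ within $F_{a-1}$-distance $r_k$ of $u$ and $v$ respectively. Both are stable at step $a$, and $d_{F_a}(x,x')\le2r_{k+1}+2r_k\le R$. By the claim,
\[
d_{F_{a-1}}(u,v)\le2r_k+6(\lambda+3)r_{k+1}\le11\lambda r_{k+1}=r_{k+2}.\qedhere
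\]
\end{proof}

\subsection{Lemma \ref{lem:regular}}
\label{app:regular}

Broken pairs are controlled by an entropy increment. Increment arguments of this kind are standard in regularity lemmas for graphs and words~\cite{Tao,APP}.

\begin{proof}
Keep the first $B^h$ time steps. For $0\le a\le h$, cut them into intervals of length $B^a$, the \emph{windows of order $a$}. A window of order $a\ge1$ consists of $B$ windows of order $a-1$, its \emph{children}. Let $G_I$ be the union of the snapshots of a window $I$. For each $t$, fix a tour $W^t=(w^t_0,\dots,w^t_m)$ of $G_t$, extending an optimal tour arbitrarily if it is shorter than $m$.

Choose uniformly at random an order $a\in\{1,\dots,h\}$, then a window $P$ of order $a$, and then, independently of each other, a child $I$ of $P$ and a time step $t^*\in P$. It suffices to prove
\[
\E\big[\dis(W^{t^*},G_I,G_P)\big]=O(n\lambda^2/h),
\]
because we can then fix suitable $P$ and $t^*$ and take the children of $P$ as the intervals.

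\emph{Faults.} Let $I_a(t)$ be the window of order $a$ that contains $t$. The pair $(I,P)$ is distributed as $(I_{a-1}(t),I_a(t))$ for independent uniform $t$ and $a$. For every $t$, Lemma~\ref{lem:chain} applies to the chain $G_{I_0(t)}\subseteq\dots\subseteq G_{I_h(t)}$. Hence $\E[r_kf_k(G_I,G_P)]\le8\lambda n/h$. The sum over $k$ is $O(n\lambda^2/h)$.

\emph{Broken pairs.} Fix positions $i<j$. For a window $Q$, let $\mu_Q$ be the distribution of $(w^t_i,w^t_j)$ for uniform $t\in Q$. Let $A_Q$ be its support and $\Ent(Q)$ its entropy in base $e$, so that $0\le\Ent(Q)\le2\ln n$. The two vertices of any pair in $A_I$ are within distance $j-i$ in $G_I$. So, given $P$ and $I$, the probability that the pair $(i,j)$ of $W^{t^*}$ is broken in $G_I$ is at most
\[
1-\mu_P(A_I)\le-\ln\mu_P(A_I)\le\sum_{y\in A_I}\mu_I(y)\ln\frac{\mu_I(y)}{\mu_P(y)},
\]
where the last step is Jensen's inequality. Since $\mu_P$ is the mean of the $\mu_I$ over the children $I$ of $P$, the mean of the right-hand side over these children is $\Ent(P)-\avg_I\Ent(I)$.

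Let $\eta_a$ be the mean entropy of the windows of order $a$. The probability that $(i,j)$ is broken is then at most
\[
\frac1h\sum_{a=1}^h(\eta_a-\eta_{a-1})\le\frac{2\ln n}{h}.
\]
The weights $\omega_{ij}$ sum to $O(n\lambda)$, so the broken pairs also contribute $O(n\lambda^2/h)$.
\end{proof}

\subsection{Lemma \ref{lem:steiner}}
\label{app:steiner}

The schedule of jumps in this proof and its analysis through return probabilities are due to Meintrup~\cite{Mei}.

\begin{proof}
Keep only the given time steps, and form disjoint consecutive \emph{periods} of $n^4$ steps. In a given period, let $\ell(u,v)$ be the minimum length of a journey from $u$ to $v$. By Lemma~\ref{lem:short} it is finite, and fewer than $n^2$ snapshots of the period join $u$ to $v$ with fewer than $\ell(u,v)$ edges. There are at most $n^2$ ordered pairs, so some snapshot $F$ of the period satisfies $\ell(u,v)\le d_F(u,v)$ for all $u,v$.

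In particular $\ell\le\kappa$ on $U\times U$. Walking around a tree of $F$ that contains $U$ and has at most $\kappa$ edges gives a cyclic permutation $\pi$ of $U$ with $\sum_{u\in U}d_F(u,\pi(u))\le2\kappa$. The triangle inequality for $d_F$ yields
\begin{equation}
\label{eq:jump}
\sum_{u\in U}\ell(u,\pi^j(u))\le2j\kappa\qquad\text{for all }j\ge1.
\end{equation}

Let $q=|U|$, and let $\nu(i)$ be the largest power of two that divides $i$. A \emph{round} uses $q+1$ periods, numbered from $0$ to $q$. In period $0$ the agent goes to a uniformly random vertex $X_0\in U$. In period $i\ge1$ it goes to $X_i=\pi^j(X_{i-1})$, where $\pi$ is the permutation of that period and $j$ is uniform in $\{1,\dots,\nu(i)\}$. It always takes a shortest journey.

The transition matrix of period $i$ is doubly stochastic, and its entries are at most $1/\nu(i)$ because $\nu(i)\le q$. So each $X_i$ is uniform. By~\eqref{eq:jump}, the expected length of a round is at most $\kappa+\sum_{i=1}^q2\nu(i)\kappa/q=O(\lambda\kappa)$.

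Among any $p$ consecutive positive integers, one has $\nu>p/2$. Multiplying a matrix on either side by a doubly stochastic matrix does not increase its largest entry. Hence $\Pr[X_{i+p}=u\mid X_i=u]\le2/p$. The number of occurrences of $u$ in $X_1,\dots,X_q$ has expectation $1$. By the Markov property at the first occurrence, its expectation given that it is positive is at most $1+\sum_{p<q}2/p=O(\lambda)$. So a round visits $u$ with probability $\Omega(1/\lambda)$.

After $O(\lambda^2)$ independent rounds, all of $U$ has been visited with probability at least $3/4$. By Markov's inequality, the total length is $O(\lambda^3\kappa)$ with probability at least $1/2$. So both hold for some outcome. One more period returns the agent to $a$ with at most $\kappa$ edges. We have used $O(n\lambda^2)$ periods, and at least $\lfloor n^2/2\rfloor$ are available.
\end{proof}

\subsection{Lemma \ref{lem:partition}}
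\label{app:partition}

\begin{proof}
Both properties hold for $k=K$, since $r_{K+1}\ge n$. Let $1\le k<K$, and suppose that the parts of $\mathcal P_{k-1}$ have $H$-diameter at most $r_k$. Form an auxiliary graph whose nodes are these parts, two being adjacent if their $H$-distance is at most $4r_k$. We group the nodes into clusters in several passes.

At the start of a pass, all unclustered nodes are \emph{active}. Pick an active node, and let $N_i$ be the ball of radius $i$ around it in the subgraph induced by the active nodes. Take the least $i$ with $|N_{i+1}|\le2|N_i|$, and note that $i\le\lambda$. Make $N_i$ a cluster and deactivate $N_{i+1}$. Repeat until no node is active.

A pass clusters at least half of the remaining nodes, so there are at most $\lambda+1$ passes. Let the parts of $\mathcal P_k$ be the unions of the clusters. Two nodes of a cluster are joined by a path of at most $2\lambda$ auxiliary edges, so each part has $H$-diameter at most $2\lambda\cdot4r_k+(2\lambda+1)r_k\le r_{k+1}$.

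A set of $H$-diameter at most $4r_k$ meets pairwise adjacent nodes. Distinct clusters of the same pass are not adjacent, so the set meets at most one cluster from each pass.
\end{proof}

\subsection{Lemma \ref{lem:main}}
\label{app:main}

Discarding the positions near which failures are dense, and joining the others, is an idea from the construction of depth-robust graphs by Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS}.

\begin{proof}
Call a pair $i<j$ \emph{blocked} if it is broken in $H_b$ for more than half of the time steps $b\in T(j,0)$. If it is not blocked, Lemma~\ref{lem:short} gives a journey from $w_i$ to $w_j$ of length at most $j-i$ in that slot. By Markov's inequality and~\eqref{eq:shift}, the probability that a pair is blocked is at most four times the fraction of $H_1,\dots,H_B$ in which it is broken. So the total weight $M$ of the blocked pairs satisfies $\E[M]\le4\delta$. It suffices to achieve $g\le4M$.

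The \emph{load} of a position $i$ is the sum of $1/|i-j|$ over the positions $j$, on either side of $i$, that form a blocked pair with it. A position is \emph{good} if its load is less than $1/2$. The loads sum to at most $2M$, so at most $4M$ positions are not good.

If position $0$ is not good, then $M\ge n/2$ by the choice of the weights $\omega_{0j}$. We choose only position $0$, and $g=m\le4M$.

If position $0$ is good, we choose all good positions and some intermediate ones. Let $i<i'$ be consecutive good positions. If $i'=i+1$, the pair $(i,i')$ is not blocked, since it would contribute $1$ to the load of $i$. Otherwise there are $p=i'-i-1\ge1$ positions between them, each within $p$ of both $i$ and $i'$. Fewer than $p/2$ of these form a blocked pair with $i$, and fewer than $p/2$ with $i'$. So for some $j$ between them neither $(i,j)$ nor $(j,i')$ is blocked, and we choose one such $j$.

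Consecutive chosen positions now never form a blocked pair. No good position is skipped, so $g\le4M$.
\end{proof}

\subsection{Lemma \ref{lem:detour}}
\label{app:detour}

\begin{proof}
Take the partitions of Lemma~\ref{lem:partition} for $H$. The parts of $\mathcal P_k$ are the \emph{cells of level $k$}. Cells of different levels are regarded as distinct even if they are equal as sets. For a cell $C$ of level $k\ge1$, let $i(C)$ be the first position with $w_{i(C)}\in C$, and reserve the slot $T_C=T(i(C),k)$ for $C$. Distinct cells receive distinct slots.

For $1\le k<K$ and $1\le b\le B$, fix a minimum $k$-fault set $X_{b,k}$ of $(H_b,H)$. Put $\varphi_k=\avg_b|X_{b,k}|$, so that
\begin{equation}
\label{eq:phi}
\sum_{k=1}^{K-1}r_k\varphi_k\le\delta.
\end{equation}
The cells, the positions $i(C)$ and the fault sets do not depend on $\theta$.

Let $p(C)$ be the last position chosen in Lemma~\ref{lem:main} that is at most $i(C)$. Throughout the slot $T_C$, the main journey waits at $a_C=w_{p(C)}$. Let $S$ be the set of vertices that occur at no chosen position. Since $W$ is a tour, $|S|\le g$.

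\medskip
\noindent\textbf{Step 1: unsafe cells.}
A cell $C$ of level $k$, with $1\le k<K$, is \emph{hit} at time $b$ if $d_H(C,X_{b,k})\le2r_k$. It is \emph{unsafe} if
\begin{enumerate}
\item it is hit at more than a quarter of the time steps of $T_C$, or
\item $i(C)-p(C)>r_k$.
\end{enumerate}
Otherwise it is \emph{safe}. A cell $\{v\}$ of level $0$ is unsafe exactly when $v\in S$. The cell of level $K$ is safe and is never hit. Let $\beta_k$ be the number of unsafe cells of level $k$. We claim that
\begin{equation}
\label{eq:beta}
r_k\,\E[\beta_k]=O(\lambda\delta)\qquad(0\le k<K).
\end{equation}

For $k=0$ this follows from $\beta_0\le g$. Let $k\ge1$. A ball of radius $2r_k$ in $H$ meets at most $\lambda+1$ cells of level $k$, so at most $(\lambda+1)|X_{b,k}|$ of them are hit at time $b$. Apply Markov's inequality and~\eqref{eq:shift} to each cell and sum. The expected number of cells that satisfy the first condition is at most $8(\lambda+1)\varphi_k$.

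If $C$ satisfies the second condition, then $i(C)$ lies in a maximal run of more than $r_k$ consecutive skipped positions. All such runs together can be cut into at most $2g/r_k$ intervals of at most $r_k$ positions. The vertices of $W$ on one interval have $H$-diameter at most $r_k$, so they meet at most $\lambda+1$ cells of level $k$. Hence at most $2(\lambda+1)g/r_k$ cells satisfy the second condition. With~\eqref{eq:phi} and $\E[g]\le16\delta$, this proves~\eqref{eq:beta}.

\medskip
\noindent\textbf{Step 2: one detour for each safe cell.}
Assign each $v\in S$ to the safe cell of lowest level that contains it. This level is at least $1$. Let $C$ be a safe cell of level $k\ge1$, let $S_C$ be the set of vertices assigned to it, and put $U=S_C\cup\{a_C\}$. Consider a time step $b\in T_C$ at which $C$ is not hit.

First, $U$ has $H_b$-diameter at most $r_{k+2}$. This is clear if $k=K$. If $k<K$, then $d_H(a_C,C)\le i(C)-p(C)\le r_k$. So every vertex of $U$ is at distance greater than $r_k$ from $X_{b,k}$ in $H$, and hence in $H_b$. Moreover, $U$ has $H$-diameter at most $r_{k+1}+r_k\le2r_{k+1}$. The definition of a fault set gives the bound.

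For $1\le l\le k$, let $c_l$ be the number of components of the graph on $U$ that joins vertices at $H_b$-distance at most $r_{l+2}$. Put $c_0=|U|$. We have just seen that $c_k=1$. Merging the components level by level along shortest paths gives
\[
\st_{H_b}(U)\le\sum_{l=0}^{k-1}r_{l+3}\,(c_l-c_{l+1})\le\sum_{l=0}^{k-1}r_{l+3}\,(c_l-1).
\]
For $0\le l<k$, let $y_l(C)$ be the number of cells of level $l$ that meet $S_C$. For every time step $b$, put $z_0(C,b)=0$ and
\[
z_l(C,b)=\big|\{x\in X_{b,l}: d_H(x,C)\le r_l\}\big|\qquad(1\le l<k).
\]
We claim that $c_l-1\le y_l(C)+z_l(C,b)$. For $l=0$ this holds because $y_0(C)=|S_C|$. Let $l\ge1$. The vertices of $S_C$ within $H_b$-distance $r_l$ of a given $x\in X_{b,l}$ lie in one component, and there are such vertices only if $x$ is counted by $z_l(C,b)$. Among the other vertices of $S_C$, those in the same cell of level $l$ lie in one component, by the definition of a fault set. The vertex $a_C$ accounts for at most one more component. This proves the claim, and therefore
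\[
\st_{H_b}(U)\le\kappa_C(b),\qquad\text{where}\quad\kappa_C(b)=\Lambda^3\sum_{l=0}^{k-1}r_l\big(y_l(C)+z_l(C,b)\big).
\]

Let $\kappa_C$ be the mean of $\kappa_C(b)$ over all $b\in T_C$. The cell $C$ is hit at no more than a quarter of these time steps, and $\kappa_C(b)>4\kappa_C$ at no more than a quarter. So at least $n^6/2$ of them satisfy $\st_{H_b}(U)\le4\kappa_C$. By Lemma~\ref{lem:steiner}, the slot $T_C$ contains a journey from $a_C$ to $a_C$ of length $O(\lambda^3\kappa_C)$ that visits $S_C$. Inserting all these journeys in the main journey gives an exploration.

\medskip
\noindent\textbf{Step 3: the total length.}
Fix $l<K$. Suppose that a cell $C'$ of level $l$ meets $S_C$, where $C$ has level greater than $l$. Then $C'$ is unsafe. Since the partitions are nested, $C$ is the first safe cell above $C'$, so it is determined by $C'$. Hence $\sum_Cy_l(C)\le\beta_l$, where the sum is over the safe cells of level greater than $l$.

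The function $z_l(C,\cdot)$ makes sense for every cell $C$ of level $k>l\ge1$, safe or not, and does not depend on $\theta$. A ball of radius $r_l$ in $H$ meets at most $\lambda+1$ cells of level $k$. So~\eqref{eq:shift} gives
\[
\sum_{C\in\mathcal P_k}\E\Big[\avg_{b\in T_C}z_l(C,b)\Big]\le2\avg_{1\le b\le B}\sum_{C\in\mathcal P_k}z_l(C,b)\le2(\lambda+1)\varphi_l.
\]
Summing over $k$ and $l$, and using~\eqref{eq:phi} and~\eqref{eq:beta}, we obtain
\[
\E\Big[\sum_{C}\kappa_C\Big]\le\Lambda^3\Big(\sum_{l=0}^{K-1}r_l\,\E[\beta_l]+2K(\lambda+1)\sum_{l=1}^{K-1}r_l\varphi_l\Big)=O(\lambda^5\delta),
\]
where $C$ ranges over the safe cells of positive level. For some $\theta$ the sum is at most its expectation, and the detours then have total length $O(\lambda^8\delta)$.
\end{proof}

\end{document}
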